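# Not All Temperatures Come for Free: The Cost of Individualized Temperatures in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive methods for imbalanced data give each user a temperature and tune it during training. Their convergence guarantees, however, say nothing about these temperatures when the population is large. We determine what it costs to tune them. We consider a shared, Lipschitz and smooth encoder into the unit sphere of dimension d−1, with d ≥ 3, temperatures in [τ₀, 1] with τ₀ ≤ 1/2, and an accuracy ε below a fixed power of τ₀. We count encoder calls in the worst case over the number of users and the KL radius of the objective, up to factors polynomial in 1/τ₀ and log(1/ε). Finding an ε-stationary point with tuned temperatures takes M/ε³ calls. With prescribed temperatures, equal or not, it takes H/ε³ + N/ε calls. The quantities M, H and N are explicit in every dimension, and both rates are optimal among all randomized algorithms. For large d and small ε, the two rates become e^{1/τ₀}/ε³ and e^{1/(4τ₀)}/ε³. In this regime, tuning raises the exponential factor to its fourth power.

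## CCS CONCEPTS

• **Theory of computation → Nonconvex optimization**.

## KEYWORDS

Contrastive learning, Individualized temperatures, Oracle complexity

## 1 INTRODUCTION

The temperature of a contrastive loss decides how strongly an anchor reacts to its nearest negatives. On imbalanced data, one value rarely suits everyone. The method iSogCLR [2] therefore optimizes one temperature per sample, and UCLR [1] brings this idea to recommendation. For n users and batch size B, both state a bound of O(n/(B²ε⁴)) iterations for reaching an ε-stationary point.

These bounds leave the cost of the mechanism unexplained. They grow with n and hide exponentials in 1/τ₀, where τ₀ is the smallest allowed temperature. The proof in [1] also assumes that mini-batch gradients are unbiased, which fails in general [3]. Most importantly, their stationarity measure barely involves the temperatures. The gradient with respect to all temperatures together has norm at most 2/(τ₀√n), so in a large population every choice of temperatures passes the test.

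We therefore ask: "*How much computation is needed to give users the right temperatures, and is it more than training with temperatures fixed in advance?*" We require that the average user's temperature be stationary for that user's own loss. For a shared encoder, we answer both parts of the question with matching upper and lower bounds.

Our contributions follow. They hold under Assumption 1, in the worst case over n and the KL radius ρ, and up to factors polynomial in 1/τ₀ and log(1/ε). The lower bounds need ε to be below a fixed power of τ₀.

- **Tuned temperatures.** The complexity is M/ε³, where M is the number of clusters that the loss can tell apart on the sphere. The algorithm stores no temperatures. It reconstructs any user's temperature from logarithmically many encoder calls.
- **Prescribed temperatures.** The complexity is H/ε³ + N/ε. The first term comes from rare users who are hard negatives for many others. The second comes from a small minority split into many groups.
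- **A separation.** For large d and small ε, tuning costs an extra factor e^{3/(4τ₀)}. With prescribed temperatures, sampling errors can be averaged across clusters. A tuned temperature can have a kink where it reaches τ₀, and the resulting errors do not cancel.

## 2 RELATED WORK

We review guarantees for contrastive objectives and then the sources of our tools.

### 2.1 Optimization for Contrastive Learning

SogCLR [3] and iSogCLR [2] treat the loss as a finite-sum coupled compositional problem [4] and track one normalizer per anchor. Variance reduction improves the general rate to O(n/ε³) [5]. Multilevel Monte Carlo removes the dependence on n for smooth outer functions [6]. Applied to a softmax, these analyses incur exponentials in the inverse temperature, as does the Markov chain method EMC² [7]. A negative cache avoids such exponentials but keeps refreshing all negatives [8]. Wei et al. [9] study the exponential constants for convex scores. These works do not give matching bounds in the temperature and the embedding dimension, and they do not separate tuned from prescribed temperatures.

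### 2.2 Techniques

Our estimators use recursive variance reduction [10], arranged on a binary tree as in [11]. Reusing softmax samples inside a small ball by rejection follows [12]. Lemma 1(a) is a case of the maximum diversity theorem of Leinster and Meckes [13], combined with the energy minimality of the uniform distribution used in [14].

Our lower bounds use gated chains [15, 16], weakly biased signs as in Peng et al. [17], and moment matching for nonsmooth functionals [18, 19]. The matching weights on perfect squares are of the kind used by Špalek [20].

## 3 METHODOLOGY

This section defines the two problems, describes the algorithm and states its guarantee.

### 3.1 Problem Formulation

Let n ≥ 2, d ≥ 3, τ₀ ∈ (0, 1/2], β = 1/τ₀ and ρ ∈ [0, 2β]. The parameter w ranges over a closed convex set W of arbitrary finite dimension. User i has an embedding $e_i(w)\in S^{d-1}$, a positive-pair score $a_i(w)\in[-1,1]$ and a temperature $\tau_i\in[\tau_0,1]$. The objective is $F(w,\boldsymbol\tau)=\frac1n\sum_iF_i(w,\tau_i)$, where

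$$F_i(w,\tau)=\tau\log\Big(\frac1{n-1}\sum_{k\ne i}\exp\frac{\langle e_i,e_k\rangle-a_i}{\tau}\Big)+\rho\tau .\tag{1}$$

Anchors and negatives share the same embeddings. Equation (1) has the form of the objective in [2]. For ρ = 0 it is the objective in [1], without masking.

**Assumption 1.** (*Smoothness*) Every $e_i$ and $a_i$ is 1-Lipschitz and has a 1-Lipschitz derivative.

One *call* at (i, w) returns $e_i(w)$, $a_i(w)$ and their derivatives. We count calls only, and do not charge for inner products or memory.

Put $z_{ik}=(\langle e_i,e_k\rangle-1)/\tau$, and let $P_i\propto e^{z_{ik}}$ be the softmax distribution on k ≠ i. Its divergence from the uniform distribution is

$$\mathrm{KL}_i=\frac{Y_i}{Z_i}-\log\frac{nZ_i}{n-1}\in[0,2\beta],\qquad (Z_i,Y_i)=\frac1n\sum_{k\ne i}\big(e^{z_{ik}},\,z_{ik}e^{z_{ik}}\big).\tag{2}$$

Differentiation gives $\partial_\tau F_i=\rho-\mathrm{KL}_i$. Writing 𝒩 for normal cones, define

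$$G_w=\operatorname{dist}\big(0,\nabla_wF+\mathcal N_W(w)\big),\qquad G_\tau=\frac1n\sum_i\operatorname{dist}\big(0,\rho-\mathrm{KL}_i+\mathcal N_{[\tau_0,1]}(\tau_i)\big).$$

**Definition 1.** (*Oracle Complexity*) In the *prescribed* problem, the temperatures are given and the goal is $G_w\le\varepsilon$. In the *tuned* problem, the goal is $G_w+G_\tau\le\varepsilon$, and the temperatures may be returned as a rule that computes any $\tau_i$ from Õ(1) further calls to user i. Let $Q_{\rm pre}$ and $Q_{\rm tun}$ be the least numbers of calls with which a randomized algorithm succeeds with probability 2/3 on every instance with the given d, τ₀ and ε.

Throughout, Λ = β + log(1/ε). The symbols Õ, Ω̃ and Θ̃ hide powers of Λ with absolute exponents. They hide no dependence on n or d.

Let $V_m$ be one coordinate of a uniform point on $S^{m-1}$. Set $\psi_m(x)=\mathbb Ee^{-x(1-V_m)}$ and $\kappa(t)=\psi_{d-1}(\beta(1-t^2))$. Our rates involve

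$$M=\frac1{\psi_d(\beta)},\qquad H=\max_{0\le t\le1}\frac{e^{-\beta(1-t)}}{\kappa(t)},\qquad N(\varepsilon)=\max_{0\le t\le1}\min\Big\{e^{\beta(1+t)},\frac1{\varepsilon\kappa(t)}\Big\}.\tag{3}$$

Jensen's inequality gives $\psi_m(x)\ge e^{-x}$. Also, $\varepsilon N(\varepsilon)$ is nondecreasing in ε.

### 3.2 Overview of the Framework

The algorithm takes steps of length at most η. Let m be the largest power of two with mη ≤ τ₀, and let $T=m\lceil1/(m\eta^2)\rceil$.

A time t divisible by m is a *root*, and we set $h_t=1$. For any other t, the *parent* $t^-$ is obtained by clearing the lowest nonzero binary digit of t, and we set $h_t=(t-t^-)\eta$. The *path* of t follows parents to a root and has at most 1 + log₂m nodes. The batch size is $b_t=\lceil h_t^2/\eta^2\rceil$. Summing over binary levels gives

$$\sum_{t<T}h_t=\tilde O(T\eta),\qquad\sum_{t<T}b_t=O\Big(\frac Tm(m^2+\eta^{-2})\Big)=\tilde O(\eta^{-3}).\tag{4}$$

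### 3.3 Temperatures on Demand

At time t, draw a pool of $\lceil Mb_t\rceil$ independent uniform users. Store their embeddings at $w_t$ and, if t has a parent, at $w_{t^-}$.

At a root, the pool average estimates $(Z_i,Y_i)(w_t,\tau)$. At any other node, it estimates the increment of this pair from $w_{t^-}$ to $w_t$. Sum these estimates along the path, substitute into (2), and clip to [0, 2β]. Use the value 0 if the estimate of $Z_i$ is not positive. Subtracting the result from ρ gives an estimate $\hat d_{t,i}(\tau)$ of $\partial_\tau F_i(w_t,\tau)$. If n ≤ M/η, we instead evaluate all users and use exact values.

Define

$$\tau_{t,i}\in\arg\min\Big\{\int_{\tau_0}^{\tau}\hat d_{t,i}\ :\ \tau\in[\tau_0,1],\ |\tau-\tau_{t^-,i}|\le h_t\Big\},\tag{5}$$

dropping the last constraint at a root. Computing $\tau_{t,i}$ requires only the embeddings of user i along the path of t. Ordinary gradient steps on the temperature would require them at every earlier time.

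### 3.4 Gradient Estimation

We have $\nabla_wF_i=\mathbb E_{k\sim P_i}\,g(k)$, where $g(k)=\nabla(\langle e_i,e_k\rangle-a_i)$. At a root, $v_t$ is the average of g(k) over $b_t$ uniform anchors i, each with its own $k\sim P_i$.

At any other node, let $(z_0,g_0)$ and $(z_1,g_1)$ be the logits and gradients of anchor i at times $t^-$ and t, using that anchor's temperatures at those times. Let $(z_u,g_u)$ be their linear interpolation. Draw u uniformly from [0, 1], and draw k, k′ independently from the softmax of $z_u$. With $\dot z=z_1-z_0$, put

$$X=g_1(k)-g_0(k)+\tfrac12\big(g_u(k)-g_u(k')\big)\big(\dot z(k)-\dot z(k')\big).\tag{6}$$

Then $v_t$ is $v_{t^-}$ plus the average of X over $b_t$ uniform anchors. Appendix A explains how the negatives are drawn.

### 3.5 Algorithm Procedure

**Algorithm 1** Contrastive learning with temperatures on demand

1. **Choose** any $w_0\in W$, and repeat Steps 2–5 for t = 0, …, T−1.
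2. **Draw** the pool that defines $\hat d_t$ and $\boldsymbol\tau_t$.
3. **Compute** $v_t$ from fresh anchors.
4. **Let** $w_{t+1}$ minimize $\langle v_t,w\rangle$ over $w\in W$ with $\|w-w_t\|\le\eta$.
5. **Define** $\tau^+_{t,i}$ as a minimizer of $\hat d_{t,i}(\tau_{t,i})\,\tau$ over $\tau\in[\tau_0,1]$ with $|\tau-\tau_{t,i}|\le\eta$.
6. **Return** $w_{t+1}$ and the rule $\boldsymbol\tau_t^+$ for a uniformly random t.

For prescribed temperatures, Steps 2 and 5 are omitted.

**THEOREM 1.** *Under Assumption 1, for d ≥ 3, τ₀ ≤ 1/2 and ε ≤ 1/2,*

$$Q_{\rm tun}=\tilde O\Big(\frac M{\varepsilon^3}\Big),\qquad Q_{\rm pre}=\tilde O\Big(\frac H{\varepsilon^3}+\frac{N(\varepsilon)}\varepsilon\Big).$$

*Remark 1.* Compared with [1, 2], the bound is independent of n and certifies the temperatures themselves. It needs no unbiasedness assumption, and no curvature assumption on the temperatures.

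## 4 OPTIMALITY

Two research questions (RQs) remain:

- **RQ1**: Can any algorithm improve on Theorem 1?
- **RQ2**: How large is the gap between the two problems?

### 4.1 Lower Bounds (RQ1)

**THEOREM 2.** *There is an absolute constant C₀ such that, for d ≥ 3, τ₀ ≤ 1/2 and $\varepsilon\le\tau_0^{C_0}$, the complexities under Assumption 1 are*

$$Q_{\rm tun}=\tilde\Theta\Big(\frac M{\varepsilon^3}\Big),\qquad Q_{\rm pre}=\tilde\Theta\Big(\frac H{\varepsilon^3}+\frac{N(\varepsilon)}\varepsilon\Big).$$

*The first lower bound holds even if the algorithm returns only w and the most favorable temperatures are supplied for free. The second holds with the single global temperature τ₀.*

*Remark 2.* The hard instances have large n, and W is a box. Unless M = Õ(1), the tuned instance has ρ = log M + O(log Λ). The lower bound is not claimed for each fixed ρ. In particular, for ρ = 0 we have $\partial_\tau F_i\le0$, so the largest temperature is optimal for everyone and there is nothing to tune.

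### 4.2 The Price of Tuning (RQ2)

**COROLLARY 1.** *In the setting of Theorem 2, let $d\ge1+\tau_0^{-2}$. Let a be the smaller of 1 and the positive root of $a+a^2=\tau_0\log(1/\varepsilon)$. Then*

$$Q_{\rm tun}=\tilde\Theta\Big(\frac{e^{1/\tau_0}}{\varepsilon^3}\Big),\qquad Q_{\rm pre}=\tilde\Theta\Big(\frac{e^{1/(4\tau_0)}}{\varepsilon^3}+\frac{e^{(1+a)/\tau_0}}{\varepsilon}\Big).$$

*The last term can be dropped when $\varepsilon\le e^{-3/(4\tau_0)}$.*

*Proof.* The standard sub-Gaussian bound on the sphere gives $e^{-x}\le\psi_m(x)\le e^{-x+x^2/(2m)}$. Up to constants, therefore, $M=e^\beta$ and $\kappa(t)=e^{-\beta(1-t^2)}$. With this κ, the maxima in (3) are attained at t = 1/2 and t = a. The last claim follows from $e^{\beta a}\le1/\varepsilon$. ∎

## 5 CONCLUSION

We determined the worst-case number of encoder calls for shared-encoder contrastive learning with prescribed and with tuned temperatures, for small ε and up to powers of Λ. Unequal temperatures cost no more than a single one. Tuning them can cost exponentially more in 1/τ₀. The complexity for a fixed small ρ remains open, as do the best polynomial factors and the effect of limited memory.

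## A CONVERGENCE ANALYSIS

### A.1 Technical Lemmas

For fixed embeddings and temperatures, write $K_i(y)=\exp((\langle e_i,y\rangle-1)/\tau_i)$ and $\bar Z_i=\frac1n\sum_kK_i(e_k)=Z_i+1/n$.

**LEMMA 1.** *For all embeddings and all temperatures in [τ₀, 1]:*

*(a) $\frac1n\sum_i1/\bar Z_i\le M$.*

*(b) $\frac1n\sum_iK_i(y)/\bar Z_i\le H':=4e^5\beta^2H$ for every unit vector y.*

*(c) For every δ > 0, at most δn users have $\bar Z_i<1/N'$, where $N'=30\beta N(\delta)$.*

**LEMMA 2.** *Fix w and the temperatures. Let b, J ≥ 1 and δ, ζ ∈ (0, 1/2) satisfy log(bJ/(δζ)) = Õ(1). With Õ((N(δ) + bH)J) calls, one can reproduce the following experiment except with probability ζ. First, a random set A of users is chosen, with $\mathbb E|A^c|\le2\delta n$. Then b independent uniform anchors are drawn, and each anchor i ∈ A receives its own J independent draws from $P_i$.*

**LEMMA 3.** *Let C be closed and convex, and let x ∈ C. If x⁺ minimizes ⟨v, ·⟩ over the points of C within distance η of x, then $\operatorname{dist}(0,v+\mathcal N_C(x^+))\le\langle v,x-x^+\rangle/\eta$.*

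### A.2 Proof of Theorem 1

Take $\eta=\varepsilon/\Lambda^c$ for a large constant c. By the chain rule, each $F_i$ and its gradient are Õ(1)-Lipschitz in (w, τ). Iterates on one path are within distance τ₀ of each other. At a fixed temperature, their weights $e^{z_{ik}}$ therefore differ by a factor of at most e².

**Step 1: temperature derivatives.** Let $\Delta_t=\frac1n\sum_i\sup_\tau|\hat d_{t,i}(\tau)-\partial_\tau F_i(w_t,\tau)|$. We show that $\mathbb E\Delta_t=\tilde O(\eta)$. We may assume n > M/η, since otherwise $\Delta_t=0$.

Condition on the history before the pool at node t is drawn. Let f(τ) be this pool's error, for either component of $(Z_i,Y_i)$, divided by $Z_i(w_t,\tau)$. Each summand of the estimate, and its τ-derivative, is at most $\tilde O(h_t)e^{z_{ik}}$ in absolute value. We also have $e^{2z_{ik}}\le e^{z_{ik}}$ and $0\le\partial_\tau\log Z_i\le2\beta^2$. Hence

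$$\mathbb Ef(\tau)^2+\mathbb Ef'(\tau)^2\le\frac{\tilde O(h_t^2)}{Mb_tZ_i(w_t,\tau)}\le\frac{\tilde O(\eta^2)}{MZ_i(w_t,\tau_0)} .$$

Since $\sup|f|\le2\int|f|+\int|f'|$, this gives $\mathbb E\sup|f|\le\tilde O(\eta)/\sqrt{MZ_i(w_t,\tau_0)}$.

Apply Lemma 1(a) at temperature τ₀. At most a fraction 2M/n ≤ 2η of users have $Z_i<1/n$, and all others have $Z_i\ge\bar Z_i/2$. By Jensen's inequality, the average over i of $\mathbb E\min(1,\sup|f|)$ is Õ(η). By (2) and clipping, the error of $\hat d_{t,i}$ is at most Õ(1) times the sum of these minima along the path. This proves the claim.

**Step 2: parameter gradients.** Under the softmax of $z_u$,

$$\frac{d}{du}\mathbb Eg_u=\mathbb E(g_1-g_0)+\operatorname{Cov}(g_u,\dot z).$$

Thus (6) is an unbiased estimate of the change in $\nabla_wF_i$ from $t^-$ to t. Both w and $\tau_i$ change by at most $h_t$, so $\|X\|=\tilde O(h_t)$. Each node, including a root, contributes an expected error of $\tilde O(h_t/\sqrt{b_t})$. Summing along the path gives

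$$\mathbb E\,\mathcal E_t=\tilde O(\eta),\qquad\text{where }\mathcal E_t=\|v_t-\nabla_wF(w_t,\boldsymbol\tau_t)\|+\Delta_t .$$

**Step 3: descent.** Define $\Gamma_t$ by

$$\eta\Gamma_t=\langle v_t,w_t-w_{t+1}\rangle+\frac1n\sum_i\hat d_{t,i}(\tau_{t,i})(\tau_{t,i}-\tau_{t,i}^+).$$

Apply Lemma 3 to w and to each temperature, and use smoothness. This gives

$$(G_w+G_\tau)(w_{t+1},\boldsymbol\tau_t^+)\le\Gamma_t+\mathcal E_t+\tilde O(\eta),$$

$$F(w_{t+1},\boldsymbol\tau_t^+)\le F(w_t,\boldsymbol\tau_t)-\eta\Gamma_t+\eta\mathcal E_t+\tilde O(\eta^2).$$

We claim that $\tau_{t,i}^+$ is feasible in (5) at time t+1. This is clear if t+1 is a root. Otherwise, the path of t passes through $p=(t+1)^-$. The constraints along that path give $|\tau_{t,i}-\tau_{p,i}|\le(t-p)\eta$, and so $|\tau^+_{t,i}-\tau_{p,i}|\le h_{t+1}$. Minimality in (5) now yields

$$F(w_{t+1},\boldsymbol\tau_{t+1})\le F(w_{t+1},\boldsymbol\tau_t^+)+2h_{t+1}\Delta_{t+1}.$$

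Sum these inequalities, setting $\boldsymbol\tau_T=\boldsymbol\tau_{T-1}^+$. The range of F has length O(β). By (4), the output satisfies

$$\mathbb E(G_w+G_\tau)\le\frac{O(\beta)}{T\eta}+\tilde O(\eta)+\frac{\tilde O(\eta)\sum_th_t}{T\eta}=\tilde O(\eta)\le\frac\varepsilon{10}.$$

**Step 4: cost with tuned temperatures.** To draw a negative, propose a uniform k ≠ i and accept it with probability $e^{z_u(k)}$. After n rejections, evaluate all users and sample exactly. We have $z_u(k)\ge z_{ik}(w_t,\tau_0)-2$. The expected cost is therefore $O(\min(n,1/Z_i))=O(1/\bar Z_i)$, evaluated at $(w_t,\tau_0)$. Roots are handled in the same way.

By Lemma 1(a), a uniform anchor costs Õ(M) calls in expectation, including those needed for its temperature. By (4), anchors and pools cost Õ(M/η³) in total. Exact evaluation when n ≤ M/η costs nT = O(M/η³). Stop the algorithm at ten times the bound on its expected cost. Markov's inequality then gives success probability at least 0.8.

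**Step 5: cost with prescribed temperatures.** At each root, apply Lemma 2 to all the $b=O(\eta^{-2})$ anchors needed before the next root. Take δ = η, ζ = 1/(100T), and J a sufficiently large multiple of log(1/η). Anchors outside A contribute zero. Since ‖g‖ ≤ 3, this adds at most $3|A^c|/n$ to the error in Step 2.

Each anchor uses its J draws as proposals and accepts with probability $\exp(z_u(k)-z_{\rm root}(k)-2)\in[e^{-4},1]$. With probability 0.99, no anchor runs out of proposals. In the ideal experiment with unlimited proposals, unused anchors and draws are independent of the current iterate given A. So Steps 2 and 3 apply, with the temperature terms removed.

There are Õ(1/η) roots, and each accounts for Õ(N(η) + H/η²) calls. Finally, $N(\eta)\le\Lambda^cN(\varepsilon)$. ∎

### A.3 Proof of Technical Lemmas

**Proof of Lemma 1.** Fix 0 < β′ ≤ β and a set A of users. For i, k ∈ A, put $E_{ik}=\exp(\beta'(\langle e_i,e_k\rangle-1))$ and $d_i=\sum_{k\in A}E_{ik}$. Let λ be the minimum of $p^\top Ep$ over probability vectors p, and let $S=\sum_{i\in A}1/d_i$. Then

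$$\lambda S^2\le\sum_{i,k}\frac{E_{ik}}{d_id_k}\le\sum_{i,k}E_{ik}\frac{d_i^{-2}+d_k^{-2}}2=S,\qquad\text{so}\quad S\le1/\lambda.\tag{7}$$

The kernel is positive semidefinite, and the uniform measure on a sphere has constant potential. That measure therefore minimizes the energy. On the whole sphere this gives $\lambda\ge\psi_d(\beta')$. Raising a temperature increases $\bar Z_i$, so (a) follows by taking β′ = β.

Given y, divide the sphere into at most 4β bands of angular width at most τ₀ around y. Each band lies within distance τ₀ of a slice $\{x:\langle x,y\rangle=t\}$. Moving points onto the slice changes the kernel by a factor of at most e². So if A lies in one band,

$$\lambda\ge e^{-2}\psi_{d-1}(\beta'(1-t^2)).\tag{8}$$

For (b), also divide users into at most β classes with $1/\tau_i\in(\beta'-1,\beta']$. Within one class and one band, $K_i(y)\le e^3e^{-\beta'(1-t)}$ and $n\bar Z_i\ge d_i$. By (7) and (8), these users contribute at most

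$$e^5\,\frac{e^{-\beta'(1-|t|)}}{\psi_{d-1}(\beta'(1-t^2))}.$$

Choose $\bar t\in[|t|,1]$ with $\beta(1-\bar t)=\beta'(1-|t|)$. Then $\beta(1-\bar t^2)\ge\beta'(1-t^2)$. Since ψ is decreasing, the contribution is at most e⁵H. Summing over classes and bands proves (b).

For (c), we may take all temperatures equal to τ₀. Suppose that $A=\{i:\bar Z_i<1/N'\}$ has more than δn users. By averaging over k, some $y=e_k$ satisfies $\operatorname{avg}_{i\in A}K_i(y)<1/N'$. One band around y contains a subset A′ of A with |A′| ≥ |A|/(4β). Averaging $K_i(y)$ and $\bar Z_i$ over A′, and using (8), gives

$$e^{-1}e^{-\beta(1+|t|)}<\frac{4\beta}{N'},\qquad\frac{\delta}{4\beta}\,e^{-2}\kappa(t)<\frac1{N'} .$$

Hence $N'<4e^2\beta N(\delta)$, a contradiction. ∎

**Proof of Lemma 2.** If n ≤ 4N′, evaluate all users. Otherwise, let L be a sufficiently large power of Λ, and put $K_{ik}=K_i(e_k)\mathbf 1[k\ne i]$.

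Estimate every $Z_i$ by the average $\hat Z_i$ of $K_{ik}$ over one pilot sample of ⌈N′L⌉ uniform users. Let $A=\{i:\hat Z_i\ge1/(4N')\}$. Lemma 1(c) and Chernoff's bound give $\mathbb E|A^c|\le2\delta n$. Draw the anchors $i_1,\dots,i_b$. By Chernoff's bound, except with probability $2be^{-L/64}$, every anchor i ∈ A satisfies

$$Z_i\ge\frac1{8N'},\qquad\frac{Z_i}2\le\hat Z_i\le2Z_i.\tag{9}$$

Set C = 12bH′ + 16N′L. Consider a Poisson process of triples (time, user, height) on [0,∞) × [n] × [0,∞), with intensity Lebesgue × uniform × Lebesgue. Above user k, give the anchors in A consecutive height intervals, starting at 0, of lengths $K_{i_jk}/(C\hat Z_{i_j})$. The anchors' regions are disjoint. They therefore receive independent streams whose users have laws $P_{i_j}$. Under (9), each stream has rate at least 1/(2C). The first J points of each stream define the ideal experiment.

The procedure generates and evaluates only the points with height at most 1 and time at most $t_*=16C(J+L)$. It aborts if there are more than $2t_*$ such points. Given (9), the probability of aborting, or of some stream having fewer than J points by time $t_*$, is at most $(b+1)e^{-L}$.

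It remains to exclude stream points above height 1. For fixed k, the variables

$$Y_j=\frac{2K_{i_jk}}{Z_{i_j}}\mathbf 1\Big[Z_{i_j}\ge\frac1{8N'}\Big]$$

are independent and lie in [0, 16N′]. The indicator implies $\bar Z_{i_j}\le3Z_{i_j}$, so Lemma 1(b) gives $\mathbb EY_j\le6H'$. Using $x_+\le e^x$, and $e^x\le1+2x$ on [0, 1], we obtain $\mathbb E(\sum_jY_j-C)_+\le16N'e^{-L}$. Under (9), the total height used above k is at most $\sum_jY_j/C$. So the probability that (9) holds and a point is missed is at most $t_*e^{-L}$. For large L, the failure probabilities sum to at most ζ. ∎

**Proof of Lemma 3.** Optimality gives $v+\nu+\lambda(x^+-x)=0$ for some $\nu\in\mathcal N_C(x^+)$ and λ ≥ 0, where λ = 0 unless $\|x^+-x\|=\eta$. Since $\langle\nu,x-x^+\rangle\le0$, we get $\langle v,x-x^+\rangle\ge\lambda\eta^2=\eta\|v+\nu\|$. ∎

## B LOWER BOUND ANALYSIS

We first show that a gradient which is hard to estimate at one point yields an optimization problem that is Ω̃(1/ε) times harder. We then construct such gradients.

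Set D = ⌈3000Λ⌉, $\zeta=e^{-10\Lambda}$ and $\gamma=\Lambda^c\varepsilon$. The exponents hidden in the constructions do not depend on c. We fix c after them, and we fix C₀ last, so that every power of Λ that appears is at most $\varepsilon^{-1/4}$.

### B.1 Problem Formulation

A *gadget* has finitely many types ω. Each type has C² maps $e_\omega(g,y)\in S^{d-1}$ and $a_\omega(g,y)$ on $[0,1]\times[-1,1]^D$, with first and second derivatives Õ(1). We require $|a_\omega|\le\|y\|_\infty$, and $e_\omega(0,0)=u$ for one fixed vector u.

The gadget also has a random pair (s, π) taking finitely many values. The *secret* s is uniform on $\{\pm1\}^D$, and π is a distribution on types. Let $L_\pi(g,y)$ be objective (1) with both averages taken under π. In the prescribed problem, all temperatures equal τ₀ and ρ = 0. In the tuned problem, each temperature is minimized out.

The gadget has *hardness* $q\le e^{2\Lambda}$ if the following conditions hold.

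- **(G1)** There are a deterministic function $L_0:[0,1]\to[0,1]$ with first and second derivatives Õ(1), and a deterministic vector p of norm Õ(1), such that except with probability ζ, for all g and ℓ,
$$|\partial_gL_\pi(g,0)-L_0'(g)|=\tilde O(\gamma),\qquad s_\ell\big(\partial_{y_\ell}L_\pi(1,0)-p_\ell\big)\le-\gamma .$$
- **(G2)** Any $x\in[-1,1]^D$ computed from q independent draws from π has $\Pr(\langle s,x\rangle\ge D/8)\le\zeta$.
- **(G3)** (*Tuned problem only*) At all points (g, 0), and all points (1, y) with $\|y\|_\infty\le\gamma$, each type satisfies one of two conditions at temperature τ₀. Either KL ≤ ρ − Ω̃(1), or KL ≤ ρ + Õ(γ) and the similarity has variance Ω̃(1) under the type's softmax.

We record three facts for later use.

First, with zero scores and ρ = 0, a population loss lies in [0, 1]. Indeed, by Jensen's inequality it is at least $\|\mathbb E_\pi e_\omega\|^2$.

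Second, the tuned loss has an Õ(1)-Lipschitz gradient. By the minimax theorem, an anchor's loss is, apart from its score,

$$\max_P\big\{\mathbb E_P[\text{similarity}]-\tau_0(\mathrm{KL}(P)-\rho)-(1-\tau_0)(\mathrm{KL}(P)-\rho)_+\big\}.$$

By Pinsker's inequality the penalty is τ₀-strongly convex in ℓ₁. The maximizer is thus unique, and it is the gradient with respect to the similarities. It is β-Lipschitz from ℓ∞ to ℓ₁, and it is continuous in the positive weights of π.

Third, $F_i$ is convex in τ. Its second derivative is the variance of the similarity divided by τ³, which is Õ(1)-Lipschitz in τ. Under the first condition of (G3), the minimizer $\tau_i^*$ is τ₀ and the derivative is Ω̃(1) everywhere. Under the second, the curvature is Ω̃(1) on an interval [τ₀, τ₀ + Ω̃(1)], and the derivative at τ₀ is at least −Õ(γ). In both cases,

$$\tau_i^*-\tau_0=\tilde O(\gamma),\qquad|\tau-\tau_i^*|\le\tilde O(1)\operatorname{dist}\big(0,\partial_\tau F_i+\mathcal N_{[\tau_0,1]}(\tau)\big)\ \text{ for all }\tau.\tag{10}$$

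### B.2 Technical Lemmas

**LEMMA 4.** *A gadget of hardness q gives a lower bound of Ω̃(q/ε) calls. In the tuned problem, this holds even if the temperatures are supplied for free.*

**LEMMA 5.** *Suppose $x\in[-1,1]^D$ is computed from at most $\delta^{-2}$ signs that are independent given s, each with mean $\delta s_\ell$ for a known ℓ. Then $\Pr(\langle s,x\rangle\ge D/8)\le e^{-11\Lambda}$.*

**LEMMA 6.** *For m ≥ 2 and x ≥ 0, $\psi_{m-1}(x)\le5\sqrt{1+x}\,\psi_m(x)$.*

**LEMMA 7.** *Let k = 2⌈10Λ⌉, and define $A_0,\dots,A_k$ by*

$$R(x)=\frac{(k!)^2}{\prod_{i=0}^k(x+i^2)}=\sum_{i=0}^k\frac{A_i}{x+i^2}.$$

*The positive and negative parts of $(A_i)$ have the same mass, which lies in [1, k+1]. Their normalizations $\mu_+$ and $\mu_-$ agree on all polynomials in i² of degree below k. Moreover, $xR(x)\ge e^{-2x}$ for x > 0, and $\sum_iA_i\,i\le-1/3$.*

### B.3 Proof of Theorem 2

By Theorem 1 and Lemma 4, it suffices to construct gadgets of hardness Ω̃(M/ε²) for the tuned problem, and of hardness Ω̃(H/ε²) and Ω̃(N(ε)) for the prescribed problem.

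Fix a unit vector u′ ⊥ u. Let χ be a smooth nondecreasing function equal to 0 on (−∞, 0] and to 1 on [1, ∞). Scores are zero except in the basic gadget.

#### The basic gadget

The types are pairs (ℓ, σ) with σ = ±1. They have weight $(1+D\gamma\sigma s_\ell)/(2D)$, embedding u and score $\sigma y_\ell$. The loss is a constant minus γ⟨s, y⟩, so (G1) holds. Lemma 5 gives hardness $\lfloor(D\gamma)^{-2}\rfloor=\tilde\Omega(\varepsilon^{-2})$. Condition (G3) holds with ρ = 1, because all divergences vanish.

#### Tuned temperatures: hardness Ω̃(M/ε²)

*Construction.* Let ξ be a sufficiently small inverse power of Λ, and let $K=D\lfloor\xi/(4D\psi_{d-1}(\beta))\rfloor$. We may assume that K exceeds any required power of Λ. Otherwise Lemma 6 gives M = Õ(1), and the basic gadget suffices. In particular, K = Ω̃(M).

Among 2K uniform unit vectors orthogonal to u′, each has expected total kernel at most ξ/2 with the others. By Markov's inequality, we can select unit vectors $x_1,\dots,x_K\perp u'$ with

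$$\sum_{c'\ne c}e^{\beta(\langle x_c,x_{c'}\rangle-1)}\le\xi\quad\text{for every }c.\tag{11}$$

Split these clusters into D equal groups, and write ℓ(c) for the group of cluster c. Let $x_c(g)$ move from u to $x_c$ on a great circle orthogonal to u′, covering the fraction χ(2g) of the arc. The types (c, σ), with σ = ±1, have embeddings and weights

$$e_{c,\sigma}=\cos\theta_c\;x_c(g)+\sigma\sin\theta_c\;u',\qquad\theta_c=\chi(2g-1)\theta_0+y_{\ell(c)},\qquad\pi_{c,\sigma}=m_c\frac{1+\sigma b_c}2 .$$

Here θ₀ ∈ (0, π/6] solves 1 − cos 2θ₀ = τ₀. The masses $m_c\in[1/(2K),2/K]$ sum to one and are fixed below. The biases are independent given s. We take $b_c=\pm\delta i/k$ with a uniform sign and $i\sim\mu_{-s_{\ell(c)}}$. Finally, δ is γ times a sufficiently large power of Λ.

*One cluster.* Put z = β(1 − cos 2θ_c). If the softmax of type (c, σ) at temperature τ₀ is restricted to its own cluster, its divergence is $-\log m_c+h(z,\sigma b_c)$, where

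$$h(z,b)=-\frac{z(1-b)e^{-z}}{1+b+(1-b)e^{-z}}-\log\frac{1+b+(1-b)e^{-z}}2 .$$

With $v(z)=e^{-z}/(1+e^{-z})^2$, differentiation gives

$$\partial_zh(z,0)=z\,v(z),\qquad\partial_bh(z,0)=2v(z)(z-\sinh z).$$

Thus h(1, 0) > 0 and $A:=-\partial_bh(1,0)>0$. At b = 0, the restricted variance of the similarity is $\tau_0^2z^2v(z)$.

Now let g ≥ 1/2 and $\|y\|_\infty\le\gamma$. Splitting the clusters changes similarities between different clusters by O(τ₀). By (11), the other clusters contribute $O(\xi m_c)$ to an anchor's normalizer. Differentiating in the angles or biases, with the sup norm on these variables, multiplies this bound by Õ(1). So the restricted formulas for the divergence and the variance are accurate to Õ(ξ), and so are their first derivatives.

*Calibration.* Take b = 0 and (g, y) = (1, 0). By reflection in u′, both types in cluster c have the same divergence $\mathrm{KL}_c$, and

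$$m_ce^{\mathrm{KL}_c}=e^{h(1,0)}(1+\tilde O(\xi)).$$

The normalized map $(m_c)\mapsto(m_ce^{\mathrm{KL}_c})$ therefore sends the compact convex set of allowed masses continuously into itself. Brouwer's theorem gives a fixed point. At that point all the $\mathrm{KL}_c$ are equal, and $m_c=(1+\tilde O(\xi))/K$. Let ρ ∈ [0, 2β] be the common value. Every optimal temperature is then exactly at the point of leaving τ₀.

*Condition (G3).* For g ≤ 1/2 and y = 0, the normalizer is at least $m_c$. Hence $\mathrm{KL}\le-\log m_c\le\rho-h(1,0)/2$.

For g ≥ 1/2 and z ≤ 1/2, the restricted formula gives KL ≤ ρ − Ω(1).

For z ≥ 1/2, the variance is Ω(τ₀²). In this range, at b = 0 and y = 0, the divergence increases with the common angle, because its derivative is Ω(1) − Õ(ξ). It is therefore at most ρ. Restoring b and y adds Õ(γ). This proves (G3).

*Condition (G1).* Let $L_0(g)$ be the loss at b = 0, y = 0 and temperature τ₀, without the term ρτ₀. All biases are Õ(γ), and by (10) all optimal temperatures are within Õ(γ) of τ₀. The first part of (G1) follows.

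At (1, 0), type (c, σ) has the following derivatives at temperature τ₀:

$$\partial_\tau F_{c,\sigma}=A\sigma b_c+\tilde O(\xi\delta+\delta^2),\qquad\partial_\tau^2F_{c,\sigma}=\beta v(1)+\tilde O(\xi+\delta),$$

$$\partial_{y_\ell}\partial_\tau F_{c,\sigma}=-2\beta v(1)\sin2\theta_0\,\mathbf 1[\ell(c)=\ell]+\tilde O(\xi+\delta).$$

Its optimal temperature is therefore

$$\tau^*_{c,\sigma}=\tau_0+\frac{(-A\sigma b_c)_+}{\beta v(1)}+\tilde O(\xi\delta+\delta^2).$$

By reflection, the loss at the fixed temperature τ₀ is an even function of the vector b. Its $y_\ell$-derivative thus equals a deterministic number $p'_\ell$, up to Õ(δ²). Expanding in the temperatures and summing over σ gives

$$\partial_{y_\ell}L_\pi(1,0)=p'_\ell-\frac{A\sin2\theta_0}{K}\sum_{c:\,\ell(c)=\ell}|b_c|+\tilde O(\xi\delta+\delta^2).\tag{12}$$

By Lemma 7, $\mathbb E|b_c|$ is larger when $s_\ell=1$ than when $s_\ell=-1$, by at least δ/(3k(k+1)). Let $p_\ell$ be the midpoint of the two conditional means of the main terms in (12). These means differ by Ω̃(δ). We choose ξ so that the error in (12) is negligible against this gap. For large K, Hoeffding's inequality makes the fluctuations negligible too, except with probability ζ. Choosing δ/γ large proves (G1).

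*Condition (G2).* Take q = ⌊K/(16δ²)⌋. The clusters of the draws are independent of s and b. By Chernoff's bound, except with probability $Ke^{-1/(24\delta^2)}$, each cluster receives j ≤ 1/(4δ²) draws.

The j signs from one cluster have density $\sum_{I\subseteq[j]}\mathbb E[b_c^{|I|}]\prod_{l\in I}\sigma_l$ with respect to uniform signs. The moments of $b_c$ of order below 2k do not depend on s. By Parseval's identity, the two possible laws are at total variation distance at most

$$\frac12\Big(\sum_{r\ge2k}\binom jr\delta^{2r}\Big)^{1/2}\le4^{-k}.$$

The whole sample is therefore within $K4^{-k}$ of a sample independent of s. Since $K\le e^\Lambda$, Lemma 5, applied with no signs, gives (G2).

#### Prescribed temperatures: hardness Ω̃(H/ε²)

Let t attain the maximum defining H. If H ≤ e, use the basic gadget. Otherwise t > τ₀, because $H\le e^{\beta t}$.

The *hub* consists of types (ℓ, σ) of weight $(1+\delta\sigma s_\ell)/(4DH)$, placed at angle $g\tau_0+\sigma y_\ell$ from u towards u′. The remaining mass is spread equally over *satellites*. As g goes from 0 to 1, they move on great circles from u to points $tu+\sqrt{1-t^2}\,x$, with unit vectors x ⊥ u, u′. By taking enough random vectors x, we can make the mean kernel between satellites at most $2\psi_{d-2}(\beta(1-t^2))$. By Lemma 6 this is Õ(κ(t)).

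At y = 0 the loss does not depend on s, and we call it $L_0$. At (1, 0), the hub contributes

$$\frac{e^{-\beta(1-t\cos\tau_0)}}{2H}\ge\frac{\kappa(t)}{2e}$$

to every satellite's normalizer. By Markov's inequality, at least half of the satellites give the hub softmax mass Ω̃(1).

Let S be the probability that, among a random anchor and its softmax negative, one is in the hub and the other is a satellite. Then S = Ω̃(1), and S depends on neither s nor δ. Similarities inside the hub have zero derivative at y = 0, so

$$\partial_{y_\ell}L_\pi(1,0)=-s_\ell\,\delta\,S\,t\sin\tau_0/D .$$

Hence (G1) holds with p = 0 and some δ = Õ(γ). Among q = ⌊H/δ²⌋ draws, at most $\delta^{-2}$ come from the hub, except with probability $e^{-1/(6\delta^2)}$. Lemma 5 gives (G2).

#### Prescribed temperatures: hardness Ω̃(N(ε))

*Construction.* Let ξ be a small inverse power of Λ, and let δ be γ times a large power of Λ. Let t attain the maximum defining N(δ). Put

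$$m=k^2,\qquad n_0=\xi N(\delta),\qquad K=D\lfloor\delta n_0/(Dm)\rfloor .$$

We may assume that β ≥ 2 log m and that K exceeds any required power of Λ. Otherwise N(ε) = Õ(1/ε), and the basic gadget suffices.

There are K minority clusters, each of mass $m/n_0$, split into D equal groups. The remaining mass stays at u. Cluster c moves as before from u to $x_c=-tu+\sqrt{1-t^2}\,x_c'$, where $x'_c\perp u,u'$ is a unit vector. By a random choice and Lemma 6, we can make the mean kernel between distinct centers Õ(κ(t)).

In cluster c, a mass $j_c/n_0$ is *marked*. Here $j_c=i^2$ with $i\sim\mu_{s_{\ell(c)}}$, independently across clusters. The marked part is rotated towards u′ by the angle $\theta=\chi(2g-1)\theta_0-y_{\ell(c)}$, where now 1 − cos θ₀ = τ₀ log m. The kernel between the two parts is $\lambda=e^{-\beta(1-\cos\theta)}$, which equals 1/m at (1, 0).

*Condition (G1).* Let $L_0$ be the loss with nothing marked. It equals $L_\pi(g,0)$ for g ≤ 1/2, and it is constant afterwards. The minority has mass at most δ and receives at most 2δ of a majority anchor's softmax. So $|\partial_gL_\pi|=O(\delta)$, which proves the first part of (G1).

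At (1, 0), the rotations change kernels by at most a factor m⁴. A minority anchor receives at least $1/n_0$ of its normalizer from its own cluster. On average over clusters, it receives

$$\tilde O\big(\delta\kappa(t)+e^{-\beta(1+t)}\big)=\tilde O(1/N(\delta))$$

from outside. Majority anchors give the minority softmax mass Õ(δ/N(δ)), which is Õ(ξδ) because $n_0\ge1$. Therefore

$$\partial_{y_\ell}L_\pi(1,0)=\frac{\sin\theta_0}{mn_0}\sum_{c:\,\ell(c)=\ell}\partial_\lambda\phi(j_c,1/m)+\tilde O(\xi\delta),$$

where $\phi(j,\lambda)=j\log(j+\lambda(m-j))+(m-j)\log(m-j+\lambda j)$.

With x = λm/(1−λ) ≤ 2, we have

$$\partial_\lambda\phi=\frac{j(m-j)}{1-\lambda}\Big(\frac1{j+x}+\frac1{m+x-j}\Big).$$

Polynomial division and Lemma 7 give

$$\sum_iA_i\,\partial_\lambda\phi(i^2,\lambda)=-\frac{x(m+x)}{1-\lambda}\big(R(x)-R(-m-x)\big)\le-e^{-4}m .$$

Here R(−m−x) < 0 because k is even. The conditional mean of the main term is thus smaller for $s_\ell=1$ than for $s_\ell=-1$, by Ω̃(δ). Taking the midpoint and applying Hoeffding's inequality proves (G1), as after (12).

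*Condition (G2).* Among $q=\lfloor n_0/(4m)\rfloor$ draws, every cluster receives fewer than k, except with probability $K4^{-k}$. Given $j_c$, the probability of any pattern of fewer than k marks is a polynomial in $j_c$ of degree below k. By Lemma 7, these marks are independent of s. This proves (G2). Finally, $N(\delta)\ge N(\varepsilon)\varepsilon/\delta$, so q = Ω̃(N(ε)). ∎

### B.4 Proof of Technical Lemmas

**Proof of Lemma 4.**

*Construction.* Choose J so that $2^{-J}$ is γ divided by a sufficiently large power of Λ, up to a factor of two. Let Γ be γ times a sufficiently large power of Λ, and let T = ⌊1/(200Γ)⌋ = Ω̃(1/ε).

There are T stages. Stage t has blocks (t, j) for j = 0, …, J, with variables $w_{t,j}=2^{j-J}x_{t,j}$, where $x_{t,j}\in[-1,1]^D$. Draw independent copies $(s_{t,0},\pi_t)$ of the gadget. For j ≥ 1, draw independent uniform sign vectors $s_{t,j}$. In each stage, give every user an independent type from $\pi_t$.

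For a block b, put $r_b=8\langle s_b,x_b\rangle/D$. Order the blocks lexicographically, and write $b^-$ for the predecessor of b. Abbreviate $r_t=r_{t,J}$, and let $r_0=8$ precede the first block. Define

$$f=-\sum_b\alpha_b\,\chi(r_{b^-}-3)(r_b+8),\qquad\alpha_{t,0}=\frac{2^{-J}\gamma D}{16},\qquad\alpha_{t,j}=2^{j-J}\Gamma\quad(j\ge1),$$

$$U_t=2\sum_{t'\ge t}(r_{t'}-1)_+^3,\qquad g_t=\chi(r_{t-1}-2)\chi(2-U_t),\qquad y_t=\chi(r_{t-1}-3)\chi(1-U_t)\,w_{t,0}.$$

If $g_t>0$, then $r_{t-1}>2$ and $r_{t'}<2$ for all t′ ≥ t. So at most one stage has $g_t>0$, and we call it *active*. Also, $y_t$ vanishes wherever $g_t<1$.

Let (g, y) be the values of the active stage t, or (0, 0) if there is none. A user of type ω in that stage has embedding $e_\omega(g,y)$ and score

$$a_\omega(g,y)+L_0(g)-\tfrac12+\langle p,y\rangle-f-\tfrac\gamma2\langle s_{t,0},y\rangle .\tag{13}$$

*Regularity.* We have |f| ≤ 48TΓ ≤ 1/4, so the scores lie in [−1, 1]. Each term of f involves two adjacent blocks, and each block is at most twice as wide as its predecessor. Hence $\|\nabla f\|=\tilde O(\Gamma\sqrt{TJ})$ and $\|\nabla^2f\|=\tilde O(\Gamma2^J)$. Both are Õ(1).

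On $\{U_t\le2\}$, the first two derivatives of $U_t$ are O(1). So $(g_t,y_t)$ has first and second derivatives Õ(1), and these vanish when stage t is inactive. Only one stage is active at a time, so the same bounds hold for the embeddings and scores. Stretching w by a power of Λ enforces Assumption 1, and it divides gradients by that power.

*No early stationary point.* Let Φ(w) be the objective, with the temperatures minimized out in the tuned problem. By (13),

$$\Phi=\tfrac12+f+E(g,y),\qquad E=L-L_0(g)-\langle p,y\rangle+\tfrac\gamma2\langle s_{t,0},y\rangle,$$

where L is the n-user loss of the active gadget. By continuity and compactness, we can take n so large that the following holds with probability 0.99. In every stage, ∇L is uniformly within γ/4 of $\nabla L_{\pi_t}$, and (G3) holds for the n users.

Assume this event, and assume (G1) in all stages. Smoothness and the choice of J then give $s_\ell\,\partial_{y_\ell}E(1,y)\le0$ whenever $\|y\|_\infty\le2^{-J}$, where $s=s_{t,0}$.

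Suppose $r_T<4$, and let b = (t, j) be the first block with $r_b<4$. Move $x_b$ with velocity $s_b-x_b$. This direction is feasible, and w moves at speed at most $2\sqrt D\,2^{j-J}$. The value $r_b$ grows at rate at least 4, so f decreases at rate at least $4\alpha_b$. For E there are three cases.

- If j = 0, then g is fixed. The vector y can move only when g = 1, and each $y_\ell$ moves in the direction of $s_\ell$. So E does not increase.
- If 0 < j < J, then E does not change.
- If j = J, then E changes at rate Õ(γ) ≤ Γ. Where g < 1, we have y = 0 and can use (G1). Where g = 1, we have ∇g = 0, and y moves at speed $\tilde O(2^{-J})$.

In all cases, $\operatorname{dist}(0,\nabla\Phi+\mathcal N_W)\ge\gamma$ before stretching. In the tuned problem, (10) gives $\|\nabla_wF(w,\boldsymbol\tau)-\nabla\Phi(w)\|\le\tilde O(1)\,G_\tau$ for every **τ**. So if c is large, no point with $r_T<4$ is a solution, whatever temperatures accompany it.

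*Information.* Suppose a query has $r_{t',j}<1$ for all t′ ≥ t and all j. Near this point, the later stages are inactive and the terms of f after block (t, 0) vanish. Moreover $U_t=0$, so the dependence on $s_{t,0}$ cancels between the last two terms of (13). The reply is then determined by the stages before t and by the queried user's type in stage t.

Fix an algorithm with fewer than qT calls, and treat its output as one more query. Simulate it by answering query number ν with the formula just described, for t = ⌈ν/q⌉. In the simulation, this query depends on stage t only through at most q draws from $\pi_t$. It is independent of that stage's other secrets and of all later stages.

By (G2) and Hoeffding's inequality, each block in a stage t′ ≥ t has $r_b\ge1$ with probability at most ζ. By a union bound, the probability that this ever happens, or that (G1) fails in some stage, is at most

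$$qT^2(J+1)\zeta+T\zeta\le2e^{-5\Lambda}.$$

Outside this event, the simulation agrees with the true interaction, and the output has $r_T<1$. The algorithm therefore succeeds with probability below 2/3 on the random instance, and hence on some fixed instance. ∎

**Proof of Lemma 5.** If the signs were uniform and independent of s, Hoeffding's inequality would bound the probability by $e^{-D/128}$. Under that law, the likelihood ratio has second moment at most $(1+\delta^2)^{1/\delta^2}\le e$. Cauchy–Schwarz gives the bound $e^{1/2-D/256}\le e^{-11\Lambda}$. ∎

**Proof of Lemma 6.** Write $V_m=\sqrt{1-X^2}\,V_{m-1}$, where X is the last coordinate and is independent of $V_{m-1}$. Then $V_m\ge V_{m-1}-X^2$. The variable |X| is stochastically largest when m = 2, so Pr(|X| ≤ r) ≥ 2r/π for r ≤ 1. Restrict the expectation to this event with $r=(1+x)^{-1/2}$, and use πe/2 < 5. ∎

**Proof of Lemma 7.** The residues are $A_0=1$ and

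$$A_i=\frac{2(-1)^i(k!)^2}{(k-i)!\,(k+i)!}\quad(i\ge1),$$

so $|A_i|\le2$. Since $R(x)=O(x^{-k-1})$ at infinity, $\sum_iA_i\,i^{2r}=0$ for 0 ≤ r < k. This proves the claims about masses and polynomials. Next,

$$xR(x)=\prod_{i=1}^k(1+x/i^2)^{-1}\ge e^{-2x}.$$

Finally, use $i=\frac1\pi\int_0^\infty\frac{i^2}{x+i^2}\frac{dx}{\sqrt x}$ and $\sum_iA_i\frac{i^2}{x+i^2}=-xR(x)$. These give

$$\sum_iA_i\,i\le-\frac1\pi\int_0^\infty\frac{e^{-2x}}{\sqrt x}\,dx=-\frac1{\sqrt{2\pi}}<-\frac13 .\qquad∎$$
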